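# A nearly uniformly most powerful procedure for controlling the false discovery proportion under independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We look for the most powerful way of testing $m$ independent hypotheses when the False Discovery Proportion (FDP) may exceed $\alpha$ with probability at most $\zeta$. The proportion of true nulls and the alternative distribution are both unknown.

We construct an explicit threshold function of the Grenander estimator, with no tuning parameter, that meets this constraint for every $m$ when alternatives are concave. Up to explicit corrections of $\alpha$ and $\zeta$, it rejects at least as many hypotheses as any other valid procedure. This holds with probability $1-m^{-2}$ under every concave distribution, and on every data set if the competitor is monotone. The corrections are of lower order when $\log(1/\zeta)$ and the number of rejections are large compared with $\log m$.

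We also determine the best exponential rate for $\zeta$ at a given proportion of rejections. A randomized version of the procedure attains this rate while remaining valid for arbitrary alternatives. Procedures that reject the smallest $p$-values cannot do so in general.

## 1. Introduction

When many hypotheses are tested at once, a list of rejections is often judged by its False Discovery Proportion (FDP), the fraction of true nulls it contains. The BH95 procedure [2] bounds the mean of the FDP, called the False Discovery Rate (FDR). Adaptive procedures gain power by estimating the proportion $\pi_0$ of true nulls, in two stages [3, 22] or in one [6].

Neuvial [18] described these procedures as *threshold functions*, that is, functionals of the empirical distribution function that do not depend on $m$. He proved central limit theorems for their FDP and showed that one-stage procedures are fixed points of two-stage ones. He then asked whether this formalism can lead to more powerful procedures, and noted an obstacle: reducing the bias in the estimation of $\pi_0$ increases the fluctuations of the FDP (see also [19]). The FDR puts no price on these fluctuations. We therefore include them in the constraint, and ask for the most powerful procedure such that

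$$\mathbb P(\mathsf{FDP}>\alpha)\le\zeta. \tag{1.1}$$

Step-down procedures satisfying (1.1) are given in [12, 16], and confidence envelopes in [8, 17]. Less is known about optimality. Admissible methods are closed testing methods [9], but this leaves the choice of local tests open. When the two-group model is known, an oracle rule for (1.1) is given in [1], and first-order limits on power in [20]. For the FDR, the estimators of [7] are asymptotically optimal within a class of plug-in BH95 procedures. To our knowledge, no single procedure has been compared with all procedures satisfying (1.1), for finite $m$ and uniformly over unknown alternatives. This paper gives such a comparison.

Several ideas are borrowed. That one rule based on relative entropy can be optimal at every distribution goes back to Hoeffding [14]; see [23] for a version in optimization. Least favorable distributions obtained by clipping appear in [15]. We also use the combinatorics of concave majorants [11, 21] and rejective sampling [13].

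**Organization of the paper.** Section 2 defines the procedures. Their finite sample properties are stated in section 3 and their asymptotic properties in section 4. Section 5 relates them to one-stage and two-stage adaptive procedures. Section 6 discusses the results, and section 7 contains the proofs.

## 2. Background and notation

### *2.1. Background*

We observe $p$-values $P_1,\dots,P_m\in(0,1]$, with $m\ge3$. A *procedure* maps them, and possibly an independent random variable, to a set of rejected hypotheses. We write $R$ for the size of this set, $V$ for the number of true nulls in it, and $\mathsf{FDP}=V/(R\vee1)$.

A procedure need not be symmetric, nor reject the smallest $p$-values. It is *monotone* if $R$ is a function of the ordered $p$-values that is non-increasing in each of them.

**Model.** In a *two-group model*, the hypotheses are independently true nulls with probability $\pi_0$. Given their status, the $p$-values are independent, uniform under the null and with density $g_1$ otherwise. The model is *concave* if $g_1$ is non-increasing. For $\alpha,\zeta\in(0,1)$ we consider two requirements, of which the second implies the first.

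**Condition C.1** (Control for concave alternatives). *Inequality (1.1) holds in every concave two-group model.*

**Condition C.2** (Control for arbitrary alternatives). *Inequality (1.1) holds for every fixed set of true nulls, whenever the null $p$-values are independent and satisfy $\mathbb P(P_i\le s)\le s$ for all $s$. The other $p$-values are arbitrary.*

A *concave distribution* is a distribution function $G$ on $(0,1]$ with a non-increasing density $g$, taken left-continuous. We put $\bar\pi=g(1)$. Under $\mathbb P_G$ the $p$-values are i.i.d. with law $G$. Their empirical distribution function is $\widehat{\mathbb G}_m$, and its least concave majorant, the Grenander estimator, is $\widetilde{\mathbb G}_m$. Unmarked integrals are Lebesgue integrals over $(0,1]$.

### *2.2. Formalism*

Let $G$ be a concave distribution, let $0<v<x\le1$, and put $t=\min\{s:G(s)=x\}$. We want to measure how hard it is to explain $G$ by a model in which every list of $mx$ hypotheses contains at least $mv$ true nulls. If $v\le\bar\pi t$, the model with $\pi_0=\bar\pi$ already does this. Otherwise we use the following construction.

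For $0<\pi<a$ and $c\ge0$, define functions on $(0,1]$ by

$$\theta=1\wedge\frac{(g-c-\pi)_+}{a-\pi},\qquad h=\Big(\frac g\pi\wedge1\Big)+\Big(\frac a\pi-1\Big)\theta,\qquad f=g-\pi h. \tag{2.1}$$

Thus $f$ equals $0$, $g-\pi$, $c$ or $g-a$ according as $g$ lies in $[0,\pi]$, $[\pi,c+\pi]$, $[c+\pi,c+a]$ or $[c+a,\infty)$. All three functions are non-negative and non-increasing.

**Definition 2.1** (Least favorable triple). *The triple $(\pi,a,c)$ is least favorable for $(G,x,v)$ if*

$$\int h=1,\qquad \int\theta f=x-v,\qquad a\int\theta\le v\ \text{ with equality when }c>0. \tag{2.2}$$

*The associated exponent is*

$$\mathcal E(G;x,v)=v\log\frac a\pi+\int_0^t g\log\frac g{f+a}+\int_t^1 g\log\frac g{f+\pi}. \tag{2.3}$$

*When $v\le\bar\pi t$ we set $\mathcal E(G;x,v)=0$.*

**Proposition 2.2.** *If $v>\bar\pi t$, a least favorable triple exists. The value (2.3) is positive and does not depend on the choice of the triple.*

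The proof reduces the computation of the triple to one-dimensional root finding.

**Multiple testing procedures studied.** Put $H_m=\frac12+\sum_{i=1}^m\frac1i$ and

$$b_m(\zeta)=\Big(\sqrt{\log(1/\zeta)}+\sqrt{H_m}\Big)^2+\log(m+1).$$

**Definition 2.3** (Procedure LF). *Procedure* LF *rejects the $R^\star(\alpha,\zeta)$ smallest $p$-values, where*

$$R^\star(\alpha,\zeta)=\max\Big\{1\le k\le m:\ m\,\mathcal E\Big(\widetilde{\mathbb G}_m;\frac km,\frac{\alpha k}m\Big)\ge b_m(\zeta)\Big\}.$$

*By convention $\max\emptyset=0$, and $R^\star(\alpha,\zeta)=m$ for $\alpha\ge1$.*

For distinct $p$-values, this is a threshold function in the sense of [18], indexed by $\alpha$ and $b_m(\zeta)/m$.

**Definition 2.4** (Procedure LFr). *Let $k=R^\star(\alpha,\zeta)$. If $k=0$, reject nothing. Otherwise:*

1. *Take a least favorable triple for $(\widetilde{\mathbb G}_m,k/m,\alpha k/m)$. Put $w=\theta(f+a)/g$, where $g$ is the density of $\widetilde{\mathbb G}_m$.*
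2. *Select each hypothesis $i$ independently with probability $w(P_i)$. Repeat the whole draw until the number selected is exactly $k$ (if $c>0$) or at most $k$ (if $c=0$).*
3. *Reject the selected hypotheses, completed arbitrarily to a set of size $k$.*

We have $w=1$ where $g\ge c+a$ and $w=0$ where $g\le c+\pi$. Only the $p$-values in the band between these levels are selected at random.

### *2.3. Overview of main results*

Theorem 3.1 shows that LF satisfies Condition C.1 and LFr satisfies Condition C.2. Theorem 3.2, our main result, compares their common number of rejections with that of any procedure satisfying the weaker Condition C.1. Theorem 4.1 identifies $\mathcal E$ as the optimal error exponent, and Theorem 4.3 shows why LFr departs from thresholding.

## 3. Finite sample properties

### *3.1. Control of the False Discovery Proportion*

**Theorem 3.1** (FDP control). *Let $\alpha,\zeta\in(0,1)$.*

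*(i) Procedure* LFr *satisfies Condition C.2.*

*(ii) Procedure* LF *satisfies Condition C.1. It also satisfies (1.1) in a concave model with a fixed set of true nulls.*

*Both procedures are monotone.*

### *3.2. Optimality*

**Theorem 3.2** (Near uniform optimality). *Consider any procedure satisfying Condition C.1 at $(\alpha,\zeta)$, and let $R$ be its number of rejections. Suppose that $\zeta'\in(0,1)$ satisfies*

$$\sqrt{\log(1/\zeta)}=\sqrt{\log(1/\zeta')}+6\sqrt{\log m}.$$

*Then the inequality*

$$R\le R^\star\bigg(\alpha+20\sqrt{\frac{\log m}{R\vee1}},\ \zeta'\bigg) \tag{3.1}$$

*holds*

*(i) with $\mathbb P_G$-probability at least $1-m^{-2}$, for every concave distribution $G$;*

*(ii) for every vector of $p$-values, if the procedure is monotone.*

In (i), the competitor may be designed with full knowledge of $G$. No regularity is required and $G$ may depend on $m$, so sparse and critical situations are included. Part (ii) assumes nothing about how the data were generated.

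If $\log(1/\zeta)/\log m\to\infty$, then $\zeta'=\zeta^{1-o(1)}$. For comparison with the correction to $\alpha$, the normal approximation suggests that enforcing (1.1) requires a margin of order at least $\sqrt{\log(1/\zeta)/R}$.

**Corollary 3.3** (Power comparison). *In the setting of Theorem 3.2, fix $k_0\ge1$ and put*

$$\alpha'=\bigg(\alpha+20\sqrt{\frac{\log m}{k_0}}\bigg)\frac{\log(1/\zeta)}{\log(1/\zeta')}.$$

*In every concave two-group model, the expected number of true discoveries of the competitor exceeds that of* LF *at $(\alpha',\zeta)$ by at most $k_0+1/m$.*

The two procedures here have the same risk $\zeta$, and $\alpha'\to\alpha$ when $k_0$ and $\log(1/\zeta)$ dominate $\log m$.

## 4. Asymptotic properties

In this section $G$ is a fixed concave distribution, $\alpha$ is fixed, and $m^{-1}\log(1/\zeta_m)\to r\in[0,\infty)$.

### *4.1. The optimal exponent*

**Theorem 4.1** (Optimal exponent). *Let $x\in(0,1]$.*

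*(i) If $r<\mathcal E(G;x,\alpha x)$, then $\liminf R^\star(\alpha,\zeta_m)/m\ge x$ almost surely under $\mathbb P_G$.*

*(ii) If $r>\mathcal E(G;x,\alpha x)$, there is $\varepsilon>0$ such that every sequence of procedures satisfying Condition C.1 at $(\alpha,\zeta_m)$ has*

$$\mathbb P_G(|R/m-x|\le\varepsilon)\to0. \tag{4.1}$$

With $\sup\emptyset=0$, put

$$\rho(r)=\sup\{x:\mathcal E(G;x,\alpha x)\ge r\},\qquad \tau^\circ=\sup\{s\in(0,1]:\alpha G(s)>\bar\pi s\}.$$

**Corollary 4.2** (Asymptotic proportion of rejections).

*(i) If $r>0$, every sequence satisfying Condition C.1 has $\mathbb P_G(R/m>\rho(r)+\varepsilon)\to0$ for all $\varepsilon>0$. Moreover, $R^\star/m\to\rho(r)$ in probability, except for at most countably many $r$.*

*(ii) If $r=0$, for instance if $\zeta$ is fixed, then $\liminf R^\star/m\ge G(\tau^\circ)$ almost surely.*

When positive, $\tau^\circ$ is the asymptotic threshold of BH95 at level $\alpha/\bar\pi$. If $g_1(1)=0$, this is the Oracle procedure of [18].

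### *4.2. The cost of thresholding*

**Theorem 4.3** (Thresholding is suboptimal for arbitrary alternatives). *Assume that $g$ is continuous and that $\bar\pi t<\alpha x<t\,g(t)$, where $t=\min\{s:G(s)=x\}$. There is $r_0<\mathcal E(G;x,\alpha x)$ with the following property. For each $r>r_0$, there is $\varepsilon>0$ such that (4.1) holds for every sequence of procedures that reject the smallest $p$-values and satisfy (1.1) in all two-group models, concave or not.*

If $0<\tau^\circ<1$ and $g(\tau^\circ)>\bar\pi$, the inequalities hold for all $x$ slightly below $G(\tau^\circ)$. Procedure LFr reaches the full exponent while satisfying Condition C.2. The reason for the gap is that alternatives may be placed just beyond a sharp threshold.

## 5. Connection with one-stage and two-stage adaptive procedures

The number $\pi$ is the proportion of true nulls in the least favorable model. The first equation of (2.2) is a fixed point equation for it, and its solution takes one of two forms.

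**Proposition 5.1.** *Let $(\pi,a,c)$ be least favorable for $(G,x,\alpha x)$.*

*(i) If $c=0$, then $\pi=1-(1-\alpha)x$.*

*(ii) If $c>0$, then*

$$\pi=\min_{0\le\lambda\le1}\frac{\alpha x+1-G(\lambda)}{\int\theta+1-\lambda}.$$

The value in (i) is the estimate implicit in the one-stage procedure of [6]. Indeed, with this value the equation $\alpha x=\pi t$ is the rejection curve $x=t/(\alpha+(1-\alpha)t)$.

The ratio in (ii) is a weighted mean of $a$ and of Storey's two-stage estimate $(1-G(\lambda))/(1-\lambda)$ [22]. The parameter $\lambda$ no longer needs to be chosen: the minimum is reached where $g$ crosses the level $\pi$.

## 6. Concluding remarks

Table 1 summarizes section 4. Knowing that alternatives are concave gives exactly the same exponent as randomizing without this knowledge.

TABLE 1. *Best error exponent at a given proportion of rejections, under the assumptions of Theorem 4.3*

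| Rejection sets | Condition C.1 | Condition C.2 |
|---|---|---|
| smallest $p$-values | $\mathcal E$, attained by LF | less than $\mathcal E$ |
| arbitrary | $\mathcal E$, attained by LF | $\mathcal E$, attained by LFr |

**Range of the comparison.** Theorem 3.2 applies to LF at any risk $\zeta'$, but the competitor's risk is then at most $m^{-36}$. We do not prove optimality against competitors whose risk is fixed. For LFr, optimality concerns the number of rejections. For LF it also concerns true discoveries.

**Calibration.** The constants have not been optimized. For $m=10^4$ and $\zeta=0.05$, we have $b_m(\zeta)\approx34$, whereas $\log(1/\zeta)\approx3$. A procedure tuned to a specific alternative may therefore do better at such sizes.

## 7. Proof of main results

We use three classical facts.

- The density of $\widetilde{\mathbb G}_m$ maximizes the likelihood among non-increasing densities [10].
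- For the order statistics of $n$ independent uniform variables [4],
$$\mathbb P\Big(\forall i,\ U_{(i)}\ge\frac i{n+1}\Big)=\mathbb P\Big(\forall i,\ U_{(i)}\le\frac i{n+1}\Big)=\frac1{n+1}. \tag{7.1}$$
- If a sum of independent Bernoulli variables has an integer mean, this integer is a mode [5].

### *7.1. The least favorable model*

#### *7.1.1. Existence of a triple*

Assume $v>\bar\pi t$. For real $y$, let $M(y)=\int(g\wedge y)$. This function is continuous, concave and non-decreasing, and tends to $1$ at infinity. Also $M(y)\le y$, with equality if and only if $y\le\bar\pi$. From (2.1),

$$\int\theta=\frac{M(c+a)-M(c+\pi)}{a-\pi},\qquad \pi\!\int h=M(\pi)+(a-\pi)\!\int\theta,\qquad \int\theta f=c\!\int\theta+1-M(c+a). \tag{7.2}$$

Let $\pi_1=1-x+v\in(0,1)$, and define $a_1$ by $M(a_1)=\pi_1$. Since $1-x\ge\bar\pi(1-t)$, we have $\pi_1>\bar\pi$, and hence $a_1>\pi_1$. For $y>0$ put

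$$\psi(y)=\frac{M(y)-1+x}y,$$

so that $\psi(a_1)=v/a_1$.

*First case: $\psi(\pi_1)\ge\psi(a_1)$.* This inequality reads $a_1(\pi_1-M(\pi_1))\le v(a_1-\pi_1)$. By (7.2), the triple $(\pi_1,a_1,0)$ satisfies (2.2). This case always occurs when $x=1$, because $M(y)/y$ is non-increasing.

*Second case: $\psi(\pi_1)<\psi(a_1)$.* Now $x<1$, so $y_0=g(t+)$ is positive. We have $M(y)\le ty+1-x$, with equality at $y_0$ and strict inequality for $y<y_0$. Thus $\psi\le t$. By concavity of $M$, the function $\psi$ increases strictly from $-\infty$ to $t$ on $(0,y_0]$.

For $y\ge y_1=y_0\vee a_1$ we have $\psi(y)>0$. Let $z\in(0,y_0]$ solve $\psi(z)=\psi(y)$, and set

$$a=\frac v{\psi(y)},\qquad c=y-a=\frac{M(y)-\pi_1}{\psi(y)}\ge0,\qquad \pi=z-c,$$

$$\delta(y)=\pi-M(\pi)-M(y)+M(z).$$

All these quantities are continuous in $y$. As $y\to\infty$, we have $\psi(y)\to0$, $\pi\to-\infty$ and $M(z)\to1-x$, so $\delta(y)\to-x$.

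On the other hand, $\delta(y_1)>0$:

- If $y_1=y_0$, then at this point $z=y_0$ and $\pi=v/t>\bar\pi$, so $\delta(y_1)=\pi-M(\pi)>0$.
- If $y_1=a_1>y_0$, then $c=0$ and $\delta(y_1)=z-\pi_1$. By concavity, $\psi\ge\psi(a_1)$ on $[z,a_1]$. Hence $\pi_1$ lies outside this interval, and $\pi_1<z$.

Let $y>y_1$ be the first zero of $\delta$. Then $a-\pi=y-z>0$. Moreover $\pi-M(\pi)=\psi(y)(y-z)>0$, which forces $\pi>0$. Formula (7.2) gives $\int\theta=\psi(y)$, and the three relations (2.2) follow. □

#### *7.1.2. Structure of the model*

Given a least favorable triple, put

$$A=\frac a\pi,\qquad e^\beta=\frac{c+a}{c+\pi}\in(1,A],\qquad w=\frac{\theta e^\beta}{1-\theta+\theta e^\beta},\qquad \kappa=(f+\pi)\wedge e^{-\beta}(f+a).$$

The minimum defining $\kappa$ is the first term where $f\le c$, and the second where $f\ge c$. Checking the four ranges of $g$ listed after (2.1) gives

$$(h\wedge1)(1-\theta+\theta e^\beta)=\frac g\kappa,\qquad wg=\theta(f+a). \tag{7.3}$$

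So $w$ agrees with Definition 2.4. By (2.2),

$$\int wg\le x,\quad\text{with equality when }c>0. \tag{7.4}$$

We define two laws for one $p$-value and its status.

- $\mathbf P$ is the concave two-group model with sub-densities $\pi$ for nulls and $f$ for alternatives. Note that $\int f=1-\pi$.
- Under $\mathbf Q$, the $p$-value has law $G$. It is null with conditional probability $a/(f+a)$ on $(0,t]$, and $\pi/(f+\pi)$ on $(t,1]$.

**Lemma 7.1.** *We have $f\ge c$ on $(0,t]$ and $f\le c$ on $(t,1]$. Moreover, $\mathbf Q(\text{null},\,P\le t)=v$ and*

$$\log\frac{d\mathbf Q}{d\mathbf P}=\mathbf 1\{\text{null},\,P\le t\}\log A-\beta\,\mathbf 1\{P\le t\}+\log\frac g\kappa(P). \tag{7.5}$$

*The value (2.3) is the relative entropy $\mathrm{KL}(\mathbf Q\|\mathbf P)$, which equals $v\log A-\beta x+\int g\log(g/\kappa)$.*

*Proof.* On the initial interval $\{f>c\}$ we have $w=1$ and $g>0$. By (7.4), this interval lies in $(0,t]$. If $c>0$, then $w$ vanishes outside the initial interval $\{f\ge c\}$, which therefore has $G$-mass at least $x$ and contains $(0,t]$. If $c=0$, the inequality $f\ge c$ is trivial.

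It follows that $\mathbf 1_{(0,t]}-w$ vanishes outside $\{f=c\}$. Using (7.3) and (7.4),

$$\int_0^t\frac{gf}{f+a}=\int\frac{wgf}{f+a}+\frac c{c+a}\Big(x-\int wg\Big)=\int\theta f=x-v.$$

The null mass of $(0,t]$ is thus $v$. Finally, $d\mathbf Q/d\mathbf P$ equals $A^{\mathbf 1\{\text{null}\}}g/(f+a)$ on $(0,t]$, and $g/(f+\pi)$ on $(t,1]$. This gives (7.5) and both expressions of the relative entropy. □

In the *degenerate case* $v\le\bar\pi t$, we take $\pi=a=\bar\pi$, $f=g-\bar\pi$ and $c=f(t)$. Then $\mathbf Q=\mathbf P$, formula (2.3) gives $0$, and $\mathbf Q(\text{null},\,P\le t)\ge v$. The first assertion of Lemma 7.1 still holds.

#### *7.1.3. A variational formula*

Call $(h,A)$ a *score* if $A>1$ and $h$ is a non-increasing density on $(0,1]$ bounded by $A$. Put $\theta=(h-1)_+/(A-1)$. A least favorable triple defines a score, for which this $\theta$ is that of (2.1).

For a distribution function $F$ on $(0,1]$, let

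$$j_F(b)=v\log A-bx+\int\log\big[(h\wedge1)(1-\theta+\theta e^b)\big]\,dF,\qquad J_{h,A}(F;x,v)=\min_{0\le b\le\log A}j_F(b).$$

The function $j_F$ is convex, unless it is identically $-\infty$.

**Proposition 7.2.** *For every concave distribution $G$,*

$$\mathcal E(G;x,v)=\sup_{h,A}J_{h,A}(G;x,v).$$

*If $v>\bar\pi t$, the supremum is attained by the score of any least favorable triple. Moreover,*

$$\mathcal E(\widetilde{\mathbb G}_m;x,v)=\sup_{h,A}J_{h,A}(\widehat{\mathbb G}_m;x,v). \tag{7.6}$$

*Proof.* Take the score of a least favorable triple. Then $j_G'(\beta)=\int wg-x$. This is zero if $c>0$. If $c=0$, it is non-positive and $\beta=\log A$. In both cases $\beta$ minimizes $j_G$, and $j_G(\beta)$ equals (2.3) by (7.3) and Lemma 7.1. In the degenerate case, take $h=1$ and let $A\downarrow1$ to see that the supremum is at least $0$.

For the reverse inequality, consider

$$\Psi(u)=vu+\int_0^t g\log\frac g{f+\pi e^u}+\int_t^1 g\log\frac g{f+\pi},\qquad u\ge0.$$

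This function is concave. Its derivative at $\log(a/\pi)$ is $v-\mathbf Q(\text{null},\,P\le t)$. This derivative is zero, except in the degenerate case, where it is non-positive and $\log(a/\pi)=0$. So $\Psi$ is bounded above by (2.3).

Let $(h',A')$ be any score, with associated function $\theta'$. Put

$$e^b=\frac{c+\pi A'}{c+\pi}\in(1,A'],\qquad \kappa'=(f+\pi)\wedge e^{-b}(f+\pi A').$$

The first assertion of Lemma 7.1 gives $\Psi(\log A')=v\log A'-bx+\int g\log(g/\kappa')$. Furthermore,

$$(h'\wedge1)(1-\theta'+\theta'e^b)\kappa'\le(h'\wedge1)\big[(1-\theta')(f+\pi)+\theta'(f+\pi A')\big]\le f+\pi h'.$$

The last function integrates to $1$. By Jensen's inequality,

$$J_{h',A'}(G;x,v)-\Psi(\log A')\le\int g\log\frac{f+\pi h'}g\le0.$$

For (7.6), the integrand of $j_F$ is non-increasing in the $p$-value and $\widehat{\mathbb G}_m\le\widetilde{\mathbb G}_m$. Hence $J_{h,A}(\widehat{\mathbb G}_m;x,v)\le J_{h,A}(\widetilde{\mathbb G}_m;x,v)$. The two distributions give the same mass to each level set of the Grenander density. Equality therefore holds when $h$ is a function of that density, as it is for the scores used at the start of the proof. □

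This shows that (2.3) does not depend on the triple. When $v>\bar\pi t$, we have $f>0$ near $0$ and $a>\pi$, so $\mathbf Q\ne\mathbf P$ and (2.3) is positive. Proposition 2.2 is proved.

By (7.6), $R^\star$ is monotone in the data and non-decreasing in $\alpha$. Since $J_{h,A}\le j_F(0)\le v\log A$, we also obtain

$$\mathcal E(G;x,\gamma v)\ge\gamma\,\mathcal E(G;x,v)\qquad\text{for }1\le\gamma<x/v. \tag{7.7}$$

### *7.2. Control of the* FDP

**Lemma 7.3.** *Let $U_1,\dots,U_n$ be independent and uniform. Put $\Lambda_n=\sup_h\sum_i\log h(U_i)$, where $h$ ranges over non-increasing densities on $(0,1]$. For $0<\sigma<1$,*

$$\mathbb E\,e^{\sigma\Lambda_n}\le\exp\Big(\frac{\sigma H_n}{1-\sigma}\Big).$$

*Proof.* Suppose that the concave majorant has $K$ faces of positive slope, containing $n_1,\dots,n_K$ points and having widths $d_1,\dots,d_K$. Then $\Lambda_n=\sum_jn_j\log(n_j/(nd_j))$.

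For a fixed composition $(n_j)$ of $n$, the corresponding spacings have density $n!\prod_jd_j^{n_j-1}/(n_j-1)!$ on $\{\sum_jd_j\le1\}$. Given them, the empirical distribution function stays below the $j$th chord with probability $1/n_j$, by (7.1), independently over $j$. The chords form the majorant when, in addition, their slopes decrease. By symmetry, this last condition may be replaced by a factor $1/K!$.

With $q=1-\sigma$, the Dirichlet integral gives

$$\mathbb E\,e^{\sigma\Lambda_n}=\sum_K\frac1{K!}\sum_{n_1+\dots+n_K=n}\frac{n!}{\Gamma(qn+1)}\prod_j\Big(\frac{n_j}n\Big)^{\sigma n_j}\frac{\Gamma(qn_j+1)}{qn_j\;n_j!}.$$

Write $\Gamma(y+1)=\omega(y)y^ye^{-y}$. It is standard that $\omega(y)$ increases and $\omega(y)/\sqrt y$ decreases. The powers cancel, and the inner summand equals

$$\frac{\omega(n)}{\omega(qn)}\prod_j\frac{\omega(qn_j)}{\omega(n_j)}\frac1{qn_j}\le q^{-1/2}\prod_j\frac1{qn_j}.$$

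The total is at most $q^{-1/2}$ times the coefficient of $z^n$ in $(1-z)^{-1/q}$, that is,

$$\Big(1+\frac\sigma q\Big)^{1/2}\prod_{i=1}^n\Big(1+\frac\sigma{qi}\Big)\le e^{\sigma H_n/q}.\qquad\square$$

The next lemma is the usual optimality of ranking by the local false discovery rate (compare [1]).

**Lemma 7.4.** *In a concave two-group model, replace the rejection set of a procedure by the $R$ smallest $p$-values. Conditionally on the $p$-values and the auxiliary variable, this makes $V$ stochastically smaller. The same holds if the set of true nulls is uniformly distributed among sets of a given size.*

*Proof.* The conditional probability of a null set $\mathcal N$ is proportional to $\prod_{i\notin\mathcal N}g_1(P_i)$, times a function of $|\mathcal N|$. Suppose that $j$ is rejected, $i$ is not, and $P_i\le P_j$. Pair each $\mathcal N$ containing $j$ but not $i$ with the set obtained by exchanging them. The first set is at least as probable as the second.

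Rejecting $i$ instead of $j$ exchanges the two values of $V$ within each pair, and gives the smaller value to the first set. Other null sets are unaffected. Finitely many such exchanges prove the lemma. □

*Proof of Theorem 3.1.* (i) Let $\mathcal N$ be the set of true nulls, which we may assume non-empty. Condition on the $p$-values, and suppose $k=R^\star\ge1$. We use the notation of section 7.1.2 for $\widetilde{\mathbb G}_m$.

In one draw, let $N$ be the number of selected hypotheses and $N_0$ the number of selected nulls. Since $w$ is a function of the Grenander density, (7.4) gives $\mathbb EN\le k$, with equality if $c>0$. A draw is thus accepted with probability at least $1/(m+1)$. For $c>0$ this holds because $k$ is a mode, and for $c=0$ by Markov's inequality.

On an accepted draw, $V\le N_0+k-N$, and either $N=k$ or $e^\beta=A$. So $V>\alpha k$ implies $A^{N_0-\alpha k}e^{\beta(k-N)}>1$. For a single draw,

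$$\mathbb E\big[A^{N_0}e^{-\beta N}\big]=\frac{\prod_{i\in\mathcal N}(h\vee1)(P_i)}{\prod_{i=1}^m(1-\theta+\theta e^\beta)(P_i)}.$$

By the proof of Proposition 7.2 and the definition of $k$,

$$\alpha k\log A-\beta k+\sum_{i=1}^m\log\big[(h\wedge1)(1-\theta+\theta e^\beta)\big](P_i)\ge b_m(\zeta).$$

Combining these facts with Markov's inequality,

$$\mathbb P(V>\alpha k\mid P_1,\dots,P_m)\le(m+1)e^{-b_m(\zeta)}\prod_{i\in\mathcal N}h(P_i)\le e^{\Lambda-B}.$$

Here $B=(\sqrt{\log(1/\zeta)}+\sqrt{H_m})^2$, and $\Lambda$ is the statistic of Lemma 7.3 computed on the null $p$-values. It is non-increasing in each of them, so it is stochastically smaller than $\Lambda_{|\mathcal N|}$. Since $y\wedge1\le y^\sigma$,

$$\mathbb P(\mathsf{FDP}>\alpha)\le\exp\Big(-\sigma B+\frac{\sigma H_m}{1-\sigma}\Big).$$

For $\sigma=1-\sqrt{H_m/B}$, the right-hand side is $\exp(-(\sqrt B-\sqrt{H_m})^2)=\zeta$.

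(ii) Apply Lemma 7.4 to LFr. As LF is symmetric, a fixed null set gives the same error probability as a uniformly chosen set of the same size. Monotonicity was noted after Proposition 7.2. □

### *7.3. Optimality*

*Proof of Theorem 3.2.* By Lemma 7.4, we may assume that the competitor rejects the $R$ smallest $p$-values. Write $\ell=\log m$, $L=\log(1/\zeta)$ and $\alpha_k=\alpha+20\sqrt{\ell/k}$. For $m\ge3$ we have $\sqrt{H_m}+\sqrt{\log(m+1)}\le3\sqrt\ell$. Therefore

$$b_m(\zeta')\le(\sqrt L-3\sqrt\ell)^2\le L-4\ell. \tag{7.8}$$

Inequality (3.1) is trivial if $R=0$ or $\alpha_R\ge1$.

*A change of measure.* Fix a concave $G$ and an integer $1\le k\le m$ with $\alpha_k<1$. Put

$$\Delta=\sqrt{k\ell}<\frac k{20},\qquad x=\frac km,\qquad v=\frac{\alpha k+8\Delta}m.$$

Let $\mathbf P$ and $\mathbf Q$ be the laws attached to $(G,x,v)$. We use the same letters for $m$ independent copies, together with the auxiliary variable. Under $\mathbf Q$, the $p$-values have law $\mathbb P_G$.

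Let $X$ be a sum of independent $[0,1]$-valued variables with $\mathbb EX\le k$. Bernstein's inequality gives

$$\mathbb P(|X-\mathbb EX|\ge4\Delta)\le2\exp\Big(-\frac{16k\ell}{2k+8\Delta/3}\Big)\le m^{-6}. \tag{7.9}$$

Let $R_t$ be the number of $p$-values in $(0,t]$, and $V_t$ the number of null ones. Let $\Omega$ be the event that $R_t$, $V_t$ and $\sum_iw(P_i)$ each differ from their $\mathbf Q$-means by less than $4\Delta$. The last sum is omitted in the degenerate case. By (7.4) and (7.9), $\mathbf Q(\Omega^c)\le3m^{-6}$.

On $\Omega\cap\{R=k\}$,

$$V\ge V_t-(R_t-k)_+>mv-8\Delta=\alpha k.$$

Let $Z$ be the log-likelihood ratio of the sample under $\mathbf Q$ with respect to $\mathbf P$. Since the competitor satisfies (1.1) under $\mathbf P$, for every real $z$,

$$\mathbf Q(\Omega,\ R=k,\ Z\le z)\le e^z\zeta. \tag{7.10}$$

In the degenerate case $Z=0$. Otherwise, (7.3) and (7.5) show that on $\Omega$,

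$$Z\le m\,j_{\widehat{\mathbb G}_m}(\beta)+8\Delta\log A, \tag{7.11}$$

where $j$ is built from the score of the triple.

*Proof of (i).* In the non-degenerate case, $m\,j'_{\widehat{\mathbb G}_m}(\beta)=\sum_iw(P_i)-k$. On $\Omega$, this has absolute value at most $4\Delta$ if $c>0$. If $c=0$, it is at most $4\Delta$ and $\beta=\log A$. In both cases, convexity gives

$$m\,j_{\widehat{\mathbb G}_m}(\beta)\le mJ_{h,A}(\widehat{\mathbb G}_m;x,v)+4\Delta\log A.$$

Now $J_{h,A}$ is affine in $v$ with slope $\log A$, and $v+12\Delta/m=\alpha_kx$. By (7.11) and (7.6), on $\Omega$,

$$Z\le mJ_{h,A}(\widehat{\mathbb G}_m;x,\alpha_kx)\le D_k,\qquad\text{where }D_k=m\,\mathcal E(\widetilde{\mathbb G}_m;x,\alpha_kx).$$

The bound $Z\le D_k$ also holds in the degenerate case. By (7.10),

$$\mathbb P_G(R=k,\ D_k\le L-4\ell)\le3m^{-6}+m^{-4}.$$

The sum of these bounds over $k$ is at most $m^{-2}$. Outside the union of these events, either (3.1) is trivial or $D_R\ge b_m(\zeta')$ by (7.8). The latter implies (3.1).

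*Proof of (ii).* Fix a vector $p$ with $R(p)\ge1$ and $\alpha_{R(p)}<1$. Let $G$ be the least concave majorant of its empirical distribution function, so that $G^{-1}(i/m)\le p_{(i)}$ for all $i$.

By (7.1), with probability at least $1/(m+1)$, the $i$th order statistic of a sample from $G$ is at most $p_{(i)}$ for every $i$. By monotonicity, there is then some $k\ge R(p)$ with

$$\mathbb P_G(R=k)\ge\frac1{m(m+1)}.$$

Apply the change of measure to this $G$ and $k$, and put $D=m\,\mathcal E(G;x,\alpha_kx)$. We claim that

$$Z\le D+5\sqrt{D\ell} \tag{7.12}$$

on $\Omega$, outside an event of $\mathbf Q$-probability at most $2m^{-6}$. This is clear in the degenerate case. Otherwise, write $\log(g/\kappa)=\xi-\varphi$, with

$$\xi=\log(1-\theta+\theta e^\beta),\qquad \varphi=-\log(h\wedge1).$$

Since $e^{-\xi}=1-w+we^{-\beta}\ge e^{-\beta w}$, we have $0\le\xi\le w\log A$. By (7.4) and (7.9), $\sum_i\xi(P_i)$ exceeds its mean by more than $4\Delta\log A$ with probability at most $m^{-6}$.

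The function $\varphi$ is non-negative and vanishes outside $\{g<\pi\}$. On that set $f=0$, so the null sub-densities of $\mathbf Q$ and $\mathbf P$ are $g$ and $\pi$. Relative entropy is the integral of the non-negative function $q\log(q/p)-q+p$, where $q$ and $p$ are the two densities. Using $\varphi^2\le2(e^\varphi-1-\varphi)$, we get

$$\int g\varphi^2\le2\int_{\{g<\pi\}}\Big(g\log\frac g\pi-g+\pi\Big)\le2\,\mathrm{KL}(\mathbf Q\|\mathbf P)\le\frac{2D}m.$$

The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and Chernoff's bound now apply. They show that $\sum_i\varphi(P_i)$ falls below its mean by more than $5\sqrt{D\ell}$ with probability at most $e^{-25\ell/4}\le m^{-6}$.

Outside these two events, (7.11) gives

$$Z\le mJ_{h,A}(G;x,v)+12\Delta\log A+5\sqrt{D\ell}=mJ_{h,A}(G;x,\alpha_kx)+5\sqrt{D\ell}.$$

This proves (7.12). By (7.10),

$$m^{-3}\le\frac1{m(m+1)}-5m^{-6}\le\zeta\,e^{D+5\sqrt{D\ell}}.$$

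Hence $L\le(\sqrt D+3\sqrt\ell)^2$, and $D\ge b_m(\zeta')$ by (7.8). As $G$ is the Grenander estimator of $p$, on the data $p$ we have

$$R^\star(\alpha_{R(p)},\zeta')\ge R^\star(\alpha_k,\zeta')\ge k\ge R(p).\qquad\square$$

*Proof of Corollary 3.3.* The ratio $b_m(\zeta)/b_m(\zeta')$ is at most $\log(1/\zeta)/\log(1/\zeta')$. By (7.7), inequality (3.1) therefore implies $R\le k_0\vee R^\star(\alpha',\zeta)$. By Lemma 7.4, we may assume that the competitor rejects the smallest $p$-values. It then rejects at most $k_0$ hypotheses that LF does not, except on an event of probability at most $m^{-2}$. That event contributes at most $1/m$ to the expectation. □

### *7.4. Asymptotic results*

**Lemma 7.5.** *Let $\mathbf Q$ be the law attached to $(G,x,\alpha x)$. Let $\mathbf P'$ be a two-group model with a positive proportion of nulls, such that $d\mathbf Q/d\mathbf P'$ is bounded and $\mathrm{KL}(\mathbf Q\|\mathbf P')<r$. There is $\varepsilon>0$ such that (4.1) holds for every sequence of procedures that reject the smallest $p$-values and satisfy (1.1) under $\mathbf P'$.*

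*Proof.* We first make the inequality $\mathbf Q(\text{null},\,P\le t)\ge\alpha x$ strict. If it is an equality, the alternative sub-density $q_1$ of $\mathbf Q$ has positive mass on $(0,t]$. On this interval, move the sub-density $\eta(q_1\wedge1)$ from alternatives to nulls. The $p$-value still has law $G$, and the likelihood ratio remains bounded. For small $\eta>0$, the relative entropy remains below some $r'<r$.

Apply the law of large numbers under this new law, with $\varepsilon$ small. With probability tending to one, the log-likelihood ratio is at most $mr'$, and the $k$ smallest $p$-values have FDP above $\alpha$ whenever $|k/m-x|\le\varepsilon$. As in (7.10),

$$\mathbb P_G(|R/m-x|\le\varepsilon)\le o(1)+e^{mr'}\zeta_m\to0.\qquad\square$$

*Proof of Theorem 4.1.* (i) By Proposition 7.2, some score satisfies $J_{h,A}(G;x,\alpha x)>r$. Take $k=\lceil mx\rceil$. The functions $j_F$ are $1$-Lipschitz, so the law of large numbers holds uniformly in $b$. Thus $J_{h,A}(\widehat{\mathbb G}_m;k/m,\alpha k/m)\to J_{h,A}(G;x,\alpha x)$ almost surely. Since $b_m(\zeta_m)/m\to r$, formula (7.6) gives $R^\star\ge k$ eventually.

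(ii) By Lemma 7.4, we may assume that the smallest $p$-values are rejected. As $g\le f+a$, the ratio $d\mathbf Q/d\mathbf P$ is bounded. Apply Lemma 7.5 with $\mathbf P'=\mathbf P$. □

*Proof of Corollary 4.2.* For the upper bound in (i), cover $[\rho(r)+\varepsilon,1]$ by finitely many of the neighborhoods given by Theorem 4.1(ii). By Theorem 3.1, this bound applies to $R^\star$ too. Theorem 4.1(i) gives $\liminf R^\star/m\ge\rho(r')$ for every $r'>r$. The monotone function $\rho$ has at most countably many discontinuities, which completes (i).

For (ii), Proposition 2.2 gives $\mathcal E(G;G(s),\alpha G(s))>0$ whenever $\alpha G(s)>\bar\pi s$. Apply Theorem 4.1(i). □

*Proof of Theorem 4.3.* The assumptions imply $t<1$. Take a least favorable triple with $v=\alpha x$. If $c$ were zero, Lemma 7.1 and continuity would give $g(t)\le a$. Then

$$x-v=1-M(a)\le1-M(g(t))=x-t\,g(t),$$

contrary to the assumption. So $c>0$.

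Let $q_0$ and $q_1$ be the null and alternative sub-densities of $\mathbf Q$. The function $\theta$ is continuous, and by (2.2) it is neither identically $0$ nor identically $1$. So $\{0<\theta<1\}$ has positive measure. On this set $f=c$ and $c+\pi<g<c+a$, while $q_1$ equals $gc/(c+a)$ or $gc/(c+\pi)$. Hence $q_1\ne f$ there. With $\pi'=\int q_0$,

$$\mathcal E(G;x,\alpha x)=\int\Big(q_0\log\frac{q_0}\pi-q_0+\pi\Big)+\int\Big(q_1\log\frac{q_1}f-q_1+f\Big)>\int q_0\log\frac{q_0}{\pi'}.$$

Indeed, the second integral is positive, and the first is minimized over $\pi$ at $\pi'$.

Call the right-hand side $r_0$. It equals $\mathrm{KL}(\mathbf Q\|\mathbf P')$, where $\mathbf P'$ is the two-group model with sub-densities $\pi'$ and $q_1$. Since $q_0$ is bounded, Lemma 7.5 applies. □

### *7.5. Connection with adaptive procedures*

*Proof of Proposition 5.1.* If $c=0$, then (2.2) and (7.2) give $\pi=M(a)=1-(1-\alpha)x$. If $c>0$, they give $\pi(1+\int\theta)=\alpha x+M(\pi)$. Since $M(\pi)=\min_\lambda\{\pi\lambda+1-G(\lambda)\}$, this reads

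$$\min_{0\le\lambda\le1}\Big\{\alpha x+1-G(\lambda)-\pi\Big(\int\theta+1-\lambda\Big)\Big\}=0.$$

As $\int\theta>0$, this is (ii). □
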